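# Error Analysis of Conditional MMD Estimators via Shared Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lam and Zhang introduced two kernel metrics for conditional generative models, AMMD and JMMD. Their main result is that each metric has a Monte Carlo estimator that is unbiased up to a model-independent constant, with a specified variance rate. We give a short proof from one observation: the covariance of two summands is at most their common variance times the number of samples they share. The argument needs no U-statistic variance formula, orthogonal decomposition or feature space. It gives explicit constants and applies whenever the estimator has finite variance. The same count also yields the exact variances.

## 1 Introduction

A conditional generative model describes the aleatoric uncertainty of a response by simulating it at a given input. To train or evaluate such a model, one needs a discrepancy between conditional distributions that can be estimated from samples. Huang, Lam and Zhang [1] proposed the average and joint maximum mean discrepancies (AMMD and JMMD) for this purpose.

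We take their main theorem to be the error analysis of the AMMD estimator [1, Theorem 5], together with its JMMD counterpart [1, Theorem 7]. Suppose there are $n$ inputs, with $r$ observed and $m$ generated outputs at each. The theorem says that the AMMD estimator is unbiased up to a constant and has variance
$$\frac{K_0}{n}+O\Big(\frac1{n\min\{m,r\}}\Big).$$

Known routes to results of this kind fall into three groups.

1. *Generalized U-Statistics:* One classifies pairs of summands by their overlap, counts each class and evaluates a conditional variance for it [3, 4]. The rate is then read off the resulting formula. For MMD this is carried out in [5, 6].
2. *Centered Features:* One centers the feature vectors in a reproducing kernel Hilbert space (RKHS) and separates linear from quadratic fluctuations. The variance formula of [7], which treats $r=1$ and bounded kernels, has this form.
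3. *General Variance Bounds:* The rate can be obtained from Hoeffding's representation by permuted independent blocks [8] or from the Efron–Stein inequality [9]. Either tool must first be established.

We use a more direct argument. At a fixed input, the estimator is an average over triples of one observed and two generated outputs. Two independently chosen triples share $1/r+4/m$ samples on average. By Cauchy–Schwarz, the variance is therefore at most $1/r+4/m$ times the variance contributed by one triple.

This proof has two advantages. 1) It uses only independence, Cauchy–Schwarz and the law of total variance, all for real random variables. No overlap class is counted and no projection is computed. 2) Its constant is finite in every case where the estimator has finite variance, so no generality is lost. The proof of the main theorem is in Sections B.1 and B.2, and the explicit variance formula is derived in Section B.3. The rest of the paper is supplementary.

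## 2 Related Work

**Variance of MMD Estimators.** Wei, Jalali and Sutherland [5] apply Sen's formula [4] to MMD with unequal sample sizes. Zhong, Yang, Gong and Fu [6] revisit that calculation and report a corrected expression. The closest work in the conditional setting is by Song, Ma, Yang and Shao [7, Lemma 1], who give the exact variance of the difference of two AMMD scores when $r=1$. Our formula (5) is of the same type as those in [6, 7].

We did not have access to Section B of [1] or to the full appendices of [5–7]. Our comparison rests on the statements and methods in their main texts.

**Sums with Local Dependence.** The fact that only overlapping summands contribute to a variance goes back at least to Hoeffding [3]. Lemma 1(a) below is a union-bound version of it. Lemma 1(b) is the inclusion–exclusion idea behind multiway and dyadic cluster-robust variances [10, 11]. We claim neither principle as new. Our contribution is to obtain the whole error analysis of [1] from them.

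**Conditional Discrepancies.** The operator-based conditional MMD (CMMD) is due to Ren et al. [12]. Park and Muandet [13] study the pointwise discrepancy whose square AMMD averages. Moskvichev, Chau and Sejdinovic [14] develop a hierarchy of such metrics. Theorems 2, 4 and 7 below are included for completeness, and their proofs are the standard ones.

## 3 Conditional Models and the Two-Sample Statistic

### 3.1 Conditional Generative Models

Let $(X,Y)\sim P_{X,Y}$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is standard Borel. Write $P_x$ for the law of $Y$ given $X=x$. A generator $G$ with independent noise $\xi$ defines the law $Q_x$ of $G(\xi,x)$ and the joint law $Q_{X,Y}$ of $(X,G(\xi,X))$.

Let $k_1$ and $k_2$ be positive semidefinite kernels on $\mathcal X$ and $\mathcal Y$, and put $k_3=k_1\otimes k_2$. We work under the assumptions of [1].

**Assumption 1.** The kernels are measurable and $\mathbb E\,k_1(X,X)<\infty$. The function $y\mapsto k_2(y,y)$ is integrable under $P_Y$, under $Q_Y$, and under every $P_x$ and $Q_x$.

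**Assumption 2.** The kernels $k_1,k_2,k_3$ are characteristic. That is, each mean embedding is injective on the laws for which it is defined (Section A).

Assumption 1 is in force throughout. Assumption 2 is needed only for Theorems 2 and 4.

### 3.2 Maximum Mean Discrepancy

Let $Y_1,Y_2,\ldots\sim\mathsf P$ and $Z_1,Z_2,\ldots\sim\mathsf Q$ be mutually independent. For a kernel $k$, the squared MMD [2] is
$$MMD^2(\mathsf P,\mathsf Q)=\mathbb E\,k(Y_1,Y_2)-2\,\mathbb E\,k(Y_1,Z_1)+\mathbb E\,k(Z_1,Z_2).$$
The first term does not involve $\mathsf Q$. For $m\ge2$ and $r\ge1$, the other two are estimated by
$$L_{m,r}=\frac{2}{m(m-1)}\sum_{1\le j<j'\le m}k(Z_j,Z_{j'})-\frac2{mr}\sum_{l=1}^r\sum_{j=1}^m k(Y_l,Z_j).\tag{1}$$
When the kernel values are integrable, linearity gives
$$\mathbb E\,L_{m,r}=MMD^2(\mathsf P,\mathsf Q)-\mathbb E\,k(Y_1,Y_2).\tag{2}$$
The smallest instance of (1) is
$$L_{2,1}=k(Z_1,Z_2)-k(Y_1,Z_1)-k(Y_1,Z_2).$$

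## 4 Error Analysis via Shared Samples

We first state the counting lemma and then apply it to the two estimators. Variances take values in $[0,\infty]$. Proofs are in Section B.

### 4.1 Previous Work and a Counting Lemma

The classical variance formula [3, 4] uses the full distribution of the overlap between two summands. For an upper bound, the mean overlap is enough. When each summand involves just two samples, counting shared samples even gives an identity.

**Lemma 1.** *Let $(W_v)$ be a finite family of independent random elements, and let $\mathcal E$ be a nonempty collection of distinct sets of indices. For $e\in\mathcal E$, let $T_e$ be a square-integrable function of $(W_v)_{v\in e}$.*

*(a) Suppose $\operatorname{Var}T_e\le\sigma^2$ for all $e$. Let $p_v$ be the fraction of sets in $\mathcal E$ that contain $v$. Then*
$$\operatorname{Var}\Big(\frac1{|\mathcal E|}\sum_eT_e\Big)\le\sigma^2\sum_vp_v^2.$$

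*(b) If every $e\in\mathcal E$ has two elements, then*
$$\operatorname{Var}\Big(\sum_eT_e\Big)=\sum_v\operatorname{Var}\Big(\sum_{e\ni v}T_e\Big)-\sum_e\operatorname{Var}T_e.$$

### 4.2 Average Maximum Mean Discrepancy (AMMD)

With the kernel $k_2$, define $AMMD^2=\mathbb E\,MMD^2(P_x,Q_x)$, where $x\sim P_X$.

**Theorem 2** ([1, Theorem 4]). *$AMMD^2\ge0$, with equality exactly when $P_x=Q_x$ for $P_X$-almost every $x$.*

The estimator uses $n$ independent blocks. In each block:

1. Draw an input $X\sim P_X$.
2. Given $X=x$, draw $Y_1,\ldots,Y_r\sim P_x$ and $Z_1,\ldots,Z_m\sim Q_x$, all independently.
3. Evaluate (1) with $k=k_2$.

The estimator $\hat A^2$ is the average of the $n$ values. In the notation of one block, with further conditionally independent draws if necessary, put
$$\theta(X)=\mathbb E[k_2(Z_1,Z_2)-2k_2(Y_1,Z_1)\mid X],$$
$$C_0=\mathbb E\big[\mathbb E[k_2(Y_1,Y_2)\mid X]\big],\qquad K_0=\operatorname{Var}\theta(X),\qquad \sigma_A^2=\mathbb E\operatorname{Var}(L_{2,1}\mid X).$$
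These constants do not depend on $n,m,r$, and $C_0$ does not depend on $Q$.

**Theorem 3** (Main theorem; [1, Theorem 5]). *For all $n,r\ge1$ and $m\ge2$, we have $\mathbb E\hat A^2=AMMD^2-C_0$ and*
$$\frac{K_0}{n}\le\operatorname{Var}\hat A^2\le\frac{K_0}{n}+\frac{\sigma_A^2}{n}\Big(\frac1r+\frac4m\Big).\tag{3}$$

The last term is at most $5\sigma_A^2/(n\min\{m,r\})$, which is the rate in [1]. If $|k_2|\le\kappa$, then $\sigma_A^2\le9\kappa^2$. Unbounded kernels are discussed in Section 5.

### 4.3 Joint Maximum Mean Discrepancy (JMMD)

With the kernel $k_3$, define $JMMD^2=MMD^2(P_{X,Y},Q_{X,Y})$.

**Theorem 4** ([1, Theorem 6]). *$JMMD^2\ge0$, with equality exactly when $P_x=Q_x$ for $P_X$-almost every $x$.*

The estimator $\hat J^2$ is (1) with $k=k_3$, $\mathsf P=P_{X,Y}$ and $\mathsf Q=Q_{X,Y}$. Each $Y_l$ and $Z_j$ now stands for an input–output pair, and the two batches are independent. With these choices, put $C_1=\mathbb E\,k_3(Y_1,Y_2)$ and $\sigma_J^2=\operatorname{Var}L_{2,1}$. The constant $C_1$ does not depend on $Q$.

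**Theorem 5** ([1, Theorem 7]). *For all $r\ge1$ and $m\ge2$, we have $\mathbb E\hat J^2=JMMD^2-C_1$ and*
$$\operatorname{Var}\hat J^2\le\sigma_J^2\Big(\frac1r+\frac4m\Big).\tag{4}$$

### 4.4 Explicit Variance Formula

Both error theorems in [1] also refer to an explicit formula for the variance. In the setting of (1), write $U_{lj}=k(Y_l,Z_j)$ and $V_{jj'}=k(Z_j,Z_{j'})$, and set
$$s=\operatorname{Var}U_{11},\qquad a=\operatorname{Cov}(U_{11},U_{12}),\qquad b=\operatorname{Cov}(U_{11},U_{21}),$$
$$t=\operatorname{Var}V_{12},\qquad c=\operatorname{Cov}(V_{12},V_{13}),\qquad d=\operatorname{Cov}(U_{11},V_{12}).$$

**Theorem 6.** *If $U_{11}$ and $V_{12}$ are square-integrable, then*
$$\operatorname{Var}L_{m,r}=\frac{4a}{r}+\frac{4(b+c-2d)}{m}+\frac{4(s-a-b)}{mr}+\frac{2(t-2c)}{m(m-1)}.\tag{5}$$
*The hypothesis holds for $(k_2,P_x,Q_x)$ at every $x$. If $v_{m,r}(x)$ denotes the resulting value of (5), then*
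$$\operatorname{Var}\hat A^2=\frac{K_0+\mathbb E\,v_{m,r}(X)}{n}.$$

For $(k_3,P_{X,Y},Q_{X,Y})$, formula (5) gives $\operatorname{Var}\hat J^2$. The remark in Section B.5 extends it to every case in which that variance is finite.

### 4.5 Connections among the Metrics

Let $\mathcal F_X$ and $\mathcal F_Y$ be the RKHSs of $k_1$ and $k_2$. CMMD is defined when there are Hilbert–Schmidt conditional mean operators $C_P,C_Q:\mathcal F_X\to\mathcal F_Y$. These send $k_1(x,\cdot)$ to the mean embeddings of $P_x$ and $Q_x$ for almost every $x$. In that case $CMMD=\|C_P-C_Q\|_{\rm HS}$.

**Theorem 7** ([1, Theorems 8 and 9]). *Let $\kappa_1=\mathbb E\,k_1(X,X)$. Then $JMMD^2\le\kappa_1AMMD^2$. If CMMD is defined, then also $AMMD^2\le\kappa_1CMMD^2$.*

## 5 Unbounded Kernels

The $O(\cdot)$ statements of [1] presuppose finite variances. This is automatic for bounded kernels, including all those used in its experiments. The next result shows that (3) and (4) require nothing more.

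**Proposition 8.** *If $\hat A^2$ has finite variance for some $n,m,r$, then $\sigma_A^2<\infty$. If $\hat J^2$ has finite variance for some $m,r$, then $\sigma_J^2<\infty$.*

When unbounded characteristic kernels are admitted, finiteness does not follow from the two assumptions.

**Example 9.** On $\mathbb R$, let $k_1(u,v)=k_2(u,v)=uv+e^{-(u-v)^2/2}$. Let $X$ have density $3x^{-4}$ on $[1,\infty)$, so that $\mathbb EX^2<\infty=\mathbb EX^4$. Put $Y=\varepsilon X$ for an independent uniform sign $\varepsilon$, and take $Q=P$.

Assumption 1 holds. Each of $k_1,k_2,k_3$ is a Gaussian kernel plus a positive semidefinite kernel. Its MMD therefore dominates a Gaussian MMD, and Assumption 2 holds as well.

Let $\varepsilon_0$ be the sign of the observed output and $\varepsilon_1,\varepsilon_2$ those of the generated outputs. For AMMD,
$$L_{2,1}=X^2(\varepsilon_1\varepsilon_2-\varepsilon_0\varepsilon_1-\varepsilon_0\varepsilon_2)+B,\qquad |B|\le2.$$
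Hence $|\theta(X)|\le2$ and $|L_{2,1}|\ge X^2-2$. It follows that $K_0<\infty$ and $\sigma_A^2=\infty$.

For JMMD, let $X_0,X_1,X_2$ be the three independent inputs. Averaging over the signs gives
$$\mathbb E[\varepsilon_1\varepsilon_2L_{2,1}\mid X_0,X_1,X_2]\ge X_1^2X_2^2,$$
so $\sigma_J^2=\infty$. By Proposition 8, both estimators have infinite variance at every sample size.

## 6 Conclusions

The variance rates of the AMMD and JMMD estimators come from the mean number of samples shared by two summands, which is $1/r+4/m$. This proves the error theorems of [1] with explicit constants whenever the variances are finite. Applying the same count to pairs of samples gives the exact variances.

## A Preliminaries

**Integrability.** A positive semidefinite kernel satisfies
$$|k(u,v)|\le\sqrt{k(u,u)k(v,v)}\le\tfrac12\big(k(u,u)+k(v,v)\big).$$
By Assumption 1, every value of $k_2$ in an AMMD block is therefore integrable. Given $X=x$, its two arguments are independent, so it is also conditionally square-integrable. Under either joint law, $\sqrt{k_1(X,X)k_2(Y,Y)}$ is integrable by Cauchy–Schwarz. Hence the values of $k_3$ at independent pairs are integrable.

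**Mean embeddings.** These are not used in the error analysis. Let $\mathcal F$ be the RKHS of $k$, and suppose $\int\sqrt{k(u,u)}\,d\mathsf P(u)<\infty$. Then $f\mapsto\int f\,d\mathsf P$ is a bounded functional on $\mathcal F$, and its Riesz representative is the mean embedding $\mu_{\mathsf P}$. The reproducing property gives $\langle\mu_{\mathsf P},\mu_{\mathsf Q}\rangle=\iint k\,d\mathsf P\,d\mathsf Q$. Thus $MMD^2(\mathsf P,\mathsf Q)=\|\mu_{\mathsf P}-\mu_{\mathsf Q}\|^2$.

## B Proofs

### B.1 Proof of Lemma 1

(a) If $e\cap f=\emptyset$, then $\operatorname{Cov}(T_e,T_f)=0$ by independence. Otherwise the covariance is at most $\sigma^2$ by Cauchy–Schwarz. In both cases,
$$\operatorname{Cov}(T_e,T_f)\le\sigma^2|e\cap f|=\sigma^2\sum_v\mathbf 1_{v\in e}\mathbf 1_{v\in f}.$$
Average over $(e,f)\in\mathcal E^2$.

(b) By bilinearity,
$$\sum_v\operatorname{Var}\Big(\sum_{e\ni v}T_e\Big)=\sum_{e,f}|e\cap f|\operatorname{Cov}(T_e,T_f).$$
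For $e\ne f$, either $|e\cap f|=1$ or the covariance vanishes. For $e=f$ the factor is $2$. The right side is therefore $\operatorname{Var}(\sum_eT_e)+\sum_e\operatorname{Var}T_e$. ∎

### B.2 Proof of Theorems 3 and 5

The statistic $L_{m,r}$ is the average of
$$k(Z_j,Z_{j'})-k(Y_l,Z_j)-k(Y_l,Z_{j'})$$
over $1\le l\le r$ and $1\le j<j'\le m$. Each summand has the law of $L_{2,1}$. A given $Y_l$ occurs in a fraction $1/r$ of the summands, and a given $Z_j$ in a fraction $2/m$. Lemma 1(a) gives
$$\operatorname{Var}L_{m,r}\le\Big(r\cdot\frac1{r^2}+m\cdot\frac4{m^2}\Big)\operatorname{Var}L_{2,1}=\Big(\frac1r+\frac4m\Big)\operatorname{Var}L_{2,1}.\tag{6}$$
This holds trivially if the right side is infinite. Equations (2) and (6) with $k=k_3$ prove Theorem 5.

For Theorem 3, apply (2) within one block, conditionally on its input. This gives $\mathbb E[L_{m,r}\mid X]=\theta(X)$ and $\mathbb E\,\theta(X)=AMMD^2-C_0$. The blocks are i.i.d., so the law of total variance yields
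$$n\operatorname{Var}\hat A^2=K_0+\mathbb E\operatorname{Var}(L_{m,r}\mid X).\tag{7}$$
By (6), applied conditionally, the last term lies between $0$ and $(1/r+4/m)\sigma_A^2$. ∎

### B.3 Proof of Theorem 6

Apply Lemma 1(b) to the weighted terms of (1). The terms containing $Y_1$, and those containing $Z_1$, sum respectively to
$$-\frac2r\cdot\frac1m\sum_{j=1}^mU_{1j}\qquad\text{and}\qquad\frac2m\Big(\frac1{m-1}\sum_{j=2}^mV_{1j}-\frac1r\sum_{l=1}^rU_{l1}\Big).$$
An average of $N$ variables with common variance $\alpha$ and common covariance $\beta$ has variance $\beta+(\alpha-\beta)/N$. The two averages inside the parentheses have covariance $d$. Summing over the $r$ observed and $m$ generated samples, we get
$$\operatorname{Var}L_{m,r}=\frac4r\Big(a+\frac{s-a}m\Big)+\frac4m\Big(c+\frac{t-c}{m-1}+b+\frac{s-b}r-2d\Big)-\frac{4s}{mr}-\frac{2t}{m(m-1)}.$$
This is (5). Conditional square-integrability was checked in Section A, and the formula for $\hat A^2$ follows from (7). ∎

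### B.4 Proof of Theorems 2, 4 and 7

Put $\delta(x)=\mu_{P_x}-\mu_{Q_x}$. The function
$$\langle\delta(x),\delta(x')\rangle=\iint k_2\,d(P_x-Q_x)\,d(P_{x'}-Q_{x'})$$
is jointly measurable, and $AMMD^2=\mathbb E\|\delta(X)\|^2$. This is nonnegative and vanishes exactly when $\delta=0$ almost everywhere. Theorem 2 follows because $k_2$ is characteristic.

Likewise, $JMMD^2$ is a squared norm. Since $k_3$ is characteristic, it vanishes exactly when $P_{X,Y}=Q_{X,Y}$. Both laws have input marginal $P_X$, so their equality gives $P_x(B)=Q_x(B)$ almost everywhere for each measurable $B$. Letting $B$ range over a countable generating algebra gives $P_x=Q_x$ almost everywhere. The converse follows by integration, which proves Theorem 4.

For an independent copy $X'$ of $X$, Fubini's theorem and Cauchy–Schwarz give
$$JMMD^2=\mathbb E\big[k_1(X,X')\langle\delta(X),\delta(X')\rangle\big]\le\Big(\mathbb E\big[\sqrt{k_1(X,X)}\,\|\delta(X)\|\big]\Big)^2\le\kappa_1AMMD^2.$$
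If CMMD is defined, then $\delta(x)=(C_P-C_Q)k_1(x,\cdot)$ almost everywhere. Hence $\|\delta(x)\|^2\le k_1(x,x)\,CMMD^2$, and integration completes the proof of Theorem 7. ∎

### B.5 Proof of Proposition 8

This converse uses Hoeffding's projections [3]. None of the preceding proofs depends on it.

Work in the setting of (1) with integrable kernel values, and let a bar denote subtraction of the mean. Define
$$f(Y_1)=\mathbb E[\bar U_{11}\mid Y_1],\qquad g(Z_1)=\mathbb E[\bar U_{11}\mid Z_1],\qquad q(Z_1)=\mathbb E[\bar V_{12}\mid Z_1].$$
For a list $S$ of samples, put $D(S)=\mathbb E[\bar L_{m,r}\mid S]$. Conditioning (1) term by term gives
$$\begin{aligned}
rD(Y_1)&=-2f(Y_1),\\
\tfrac m2D(Z_j)&=q(Z_j)-g(Z_j),\\
\tfrac{mr}2\big[D(Y_1,Z_j)-D(Y_1)-D(Z_j)\big]&=f(Y_1)+g(Z_j)-\bar U_{1j},\\
\tbinom m2\big[D(Z_1,Z_2)-D(Z_1)-D(Z_2)\big]&=\bar V_{12}-q(Z_1)-q(Z_2).
\end{aligned}\tag{8}$$
Add these identities, taking both $j=1$ and $j=2$ in the middle two. The right sides sum to $\bar L_{2,1}$. By Jensen's inequality, $\mathbb E\,D(S)^2\le\operatorname{Var}L_{m,r}$ for every $S$. Hence
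$$\operatorname{Var}L_{2,1}\le C_{m,r}\operatorname{Var}L_{m,r},$$
where $C_{m,r}$ is finite and depends only on $m$ and $r$. This proves the claim for $\hat J^2$. For $\hat A^2$, apply the inequality at each input, integrate and use (7). ∎

**Remark.** Suppose only that $\operatorname{Var}L_{m,r}<\infty$. By (8), the variables $U_{lj}-g(Z_j)$ and $V_{jj'}-g(Z_j)-g(Z_{j'})$ are square-integrable. Substituting them for $U_{lj}$ and $V_{jj'}$ leaves (1) unchanged, and the argument of Section B.3 applies to them as written. Thus (5) holds with its six constants computed from these variables.
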